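# On Polynomial-Time Descent Through Sublevel Sets in Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that noisy gradient descent with a vanishing regularizer fits any $N$ distinct samples in polynomial time if a Leaky-ReLU network of fixed depth has one hidden layer of slightly more than $2N$ neurons, followed by a pyramid. This holds from every non-degenerate starting point, and the loss never rises noticeably above its initial value. For scalar outputs, $N+1$ neurons in the last hidden layer suffice.

## 1. Introduction

Nguyen (2019) proved that one hidden layer of $N$ neurons, followed by layers of decreasing width, removes all bad local valleys from the training loss on $N$ samples. If the wide layer is the first one and has $2N$ neurons, then all sublevel sets are connected. The purpose of these results was to explain the success of local search, but that paper also points out that they imply nothing about convergence. A descent path may run along a plateau and leave it through an opening that no gradient points to. This leaves the following question.

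*Can a local gradient method find its way down in polynomial time, on arbitrary data and from an arbitrary starting point, at a width comparable to the one at which descent paths exist?*

To our knowledge, the existing convergence theorems do not answer it. They start where the features or the tangent kernel already have rank $N$, and show that the rank survives training. The landscape results concern all of parameter space, including the regions where the rank has collapsed.

We answer the question positively for stochastic gradient descent with Gaussian noise and a label-independent regularizer. Both can be made arbitrarily weak, at polynomial cost. The running time is polynomial in the number of samples, the number of parameters, the inverse distance between samples and the inverse accuracy. The width depends on neither the distance nor the accuracy.

- For Leaky-ReLU, one layer of width $(2+\nu)N$ followed by a pyramid suffices, for any fixed $\nu>0$. The layers below it are arbitrary. The starting point only has to keep the samples distinct below the wide layer and have full-rank weights in the pyramid (Theorem 4.2).
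- If the wide layer is the last hidden layer, ReLU is covered too, and width $N+1$ suffices for scalar output. With one hidden layer every starting point is allowed, and $N+1$ is optimal up to three neurons (Proposition 6.1).
- If all hidden layers are wide enough, deep ReLU networks are trained from every starting point (Theorem 5.1).

The main idea is to ask for a family of descent paths, one from each point, that does not crowd through a narrow passage. We first show that such a family forces fast convergence for a general function. We then construct it from the moves in Nguyen's proofs: free a redundant neuron, relocate it, and use it to lower the loss. In their original form these moves send whole regions into sets of large codimension, and the work lies in avoiding this.

The exponents in our bounds are large and depend on the depth. The regularizer is designed for the proof and is not ordinary weight decay. Two auxiliary lemmas are proved in the appendix.

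## 2. Background

We follow the notation of Nguyen (2019). The distinct inputs $x_1,\dots,x_N\in\mathbb R^d$ are the rows of $F_0$. The widths are $n_0=d,n_1,\dots,n_L=m$ with $L\ge2$, and
$$F_l=\sigma(F_{l-1}W_l+\mathbf 1_Nb_l^T)\quad(1\le l<L),\qquad F_L=F_{L-1}W_L+\mathbf 1_Nb_L^T .$$
The activation is $\sigma(x)=\sigma_\alpha(x)=\max(x,\alpha x)$ with $0\le\alpha<1$. The vector $\theta\in\mathbb R^P$ collects all parameters, and the training loss is $\Phi(\theta)=\varphi(F_L(\theta))$. Norms are Euclidean or Frobenius. We fix an accuracy $\epsilon\in(0,1)$ and a starting point $\theta_0$.

**Assumption 2.1.** The function $\varphi$ is a sum of $N$ non-negative terms, one for each row, each with a $1$-Lipschitz gradient. There is $\gamma_\epsilon>0$ such that $\|\nabla\varphi(F)\|\ge\gamma_\epsilon$ whenever $\varphi(F)\ge\epsilon/2$.

The square loss has $\gamma_\epsilon=\sqrt\epsilon$. The logistic and cross-entropy losses have $\gamma_\epsilon=1-e^{-\epsilon/(2N)}$. The assumption implies $\|\nabla\varphi\|^2\le2\varphi$.

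The size of the problem is measured by any number $M\ge100$ that bounds
$$N,\quad P,\quad \epsilon^{-1},\quad \gamma_\epsilon^{-1},\quad (1-\alpha)^{-1},\quad \|x_i\|,\quad \|x_i-x_{i'}\|^{-1}\ (i\ne i'),\quad \|\theta_0\|,\quad \Phi(\theta_0).$$

The algorithm is stochastic gradient Langevin dynamics (Welling & Teh, 2011), applied to all layers at once:
$$\theta_{j+1}=\theta_j-\eta g_j+\sqrt{2\eta/\beta}\;\xi_j,\qquad \xi_j\sim\mathcal N(0,I).\tag{1}$$
Here $g_j$ is the gradient at $\theta_j$ of a regularized objective $U$, which depends on $\beta$. The loss term may be estimated without bias from a fresh uniform minibatch of any size. At a kink, either one-sided derivative may be used.

**Definition 2.2.** The objective $U$ *trains the network in polynomial time* from $\theta_0$ if there are constants $c_1,c_2,c_3$ with the following property. For every $\beta\ge M^{c_1}$, the iteration (1) with $\eta=\beta^{-c_2}$ satisfies, with probability at least $1-1/\beta$,
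$$\min_{j\le\lceil\beta^{c_3}\rceil}\Phi(\theta_j)\le\epsilon\qquad\text{and}\qquad\max_{j\le\lceil\beta^{c_3}\rceil}\Phi(\theta_j)\le\Phi(\theta_0)+\epsilon .$$

The second inequality says that the algorithm descends essentially inside its initial sublevel set. In particular, the noise does not act as a restart.

Throughout, constants depend only on $L$ and on the exponent $q$ of Section 4. We choose $c_1$ last. Any fixed power of $M$ or $\log\beta$ is therefore smaller than any fixed positive power of $\beta$, and we use this without comment. We write $B=\beta^{0.001}$.

The next lemma is a quantitative form of Lemma 4.4 of Nguyen (2019). Similar arguments for separated data appear in Li & Liang (2018).

**Lemma 2.3.** Let $\tilde x_1,\dots,\tilde x_N\in\mathbb R^{d'}$. Let $A\ge100$ bound $N$, $d'+1$, $(1-\alpha)^{-1}$, $\|\tilde x_i\|$ and $\|\tilde x_i-\tilde x_{i'}\|^{-1}$ for $i\ne i'$. Let $u=(w,b)$ be standard Gaussian in $\mathbb R^{d'+1}$ and put $\phi_i=\sigma_\alpha(w^T\tilde x_i+b)$. Then for every $v\in\mathbb R^N$, with probability at least $A^{-7}$,
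$$\|u\|\le A^7\qquad\text{and}\qquad|\langle v,\phi\rangle|\ge A^{-7}\|v\| .$$

## 3. Key Result: Uncrowded Descent Paths Lead to Polynomial Time

In this section $V=\beta U:\mathbb R^P\to[0,\infty]$ is any continuous function and $h=\eta/\beta$. Thus (1) takes gradient steps of size $h$ on $V$ and adds noise of variance $2h$. A large number $Q$ bounds all relevant quantities.

Let $\zeta$ be an auxiliary random vector, and let $\mu$ be the product of $e^{-V(\theta)}d\theta$ with the law of $\zeta$.

**Definition 3.1.** A *route* consists of a Borel set $\mathcal D$ of pairs $(\theta,\zeta)$ and a Borel family of maps $T_t$, $t\in[0,1]$, from $\mathcal D$ to the space of pairs. We require that $T_0$ is the identity and that the $\theta$-component of $T_t(\theta,\zeta)$ is $Q$-Lipschitz in $t$. The *load* $\Gamma_t$ is the least number such that $\mu(T_t^{-1}C)\le\Gamma_t\,\mu(C)$ for all Borel sets $C$.

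A set $O\subseteq\mathbb R^P$ is *$Q$-drained* if there are an auxiliary vector, a route and a number $\gamma\ge1/Q$ such that:

1. $\Pr[(\theta,\zeta)\in\mathcal D]\ge\gamma$ for almost every $\theta\in O$;
2. $\Gamma_t\le Q$ for all $t$, and $\Gamma_1\le\gamma/4$.

This adapts the canonical paths of Jerrum & Sinclair (1989) from mixing to descent. We call the event in the first condition *success*.

In our routes, $\zeta$ consists of a standard Gaussian vector $u$ and some random *guesses*, which the route never changes. The load can then be bounded separately for each value of the guesses. Put $H=V+\|u\|^2/2$. Suppose that $T_t$ is injective, shrinks volume in $(\theta,u)$ by a factor of at most $K$, and raises $H$ by at most $\Delta\in\mathbb R$. A change of variables gives
$$\Gamma_t\le Ke^{\Delta}.\tag{2}$$

Fix $E>0$ and let $S=\{V\le V(\theta_0)+E\}$. We need some regularity on this sublevel set.

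**Assumption 3.2.**

1. $P\le Q$, $V(\theta_0)\le Q$, $E\ge60P\log Q$, and $\|\theta\|\le Q$ on $S$.
2. The function $V^\flat=\min(V,V(\theta_0)+E+1)$ is $Q$-Lipschitz.
3. There are at most $Q$ continuous functions $z$, each equal to one coordinate plus a function of the other coordinates, with the following property. If $\theta\in S$, $s<1/Q$ and $|z(\theta)|>Qs$ for every $z$, then $V$ has a $Q$-Lipschitz gradient on the ball of radius $s$ around $\theta$.
4. On $S$, the estimates of $\nabla V$ have norm at most $Q$, and they are unbiased wherever no $z$ vanishes.

**Theorem 3.3.** Let Assumption 3.2 hold, with $Q$ larger than an absolute constant and $h\le Q^{-90}$. Let $\mathcal T$ be a closed set such that $O=\{V<V(\theta_0)+E\}\setminus\mathcal T$ is $Q$-drained. Then with probability at least $1-1/Q$:

1. all iterates $\theta_j$ with $j\le\lceil Q^6/h\rceil$ lie in $S$;
2. one of them is within distance $1/Q$ of $\mathcal T\cap S$.

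The theorem does not require the dynamics to mix. The route enters its proof through a single inequality.

**Lemma 3.4.** If an open set $O$ is $Q$-drained, then every $f\in C_c^\infty(O)$ satisfies
$$\int f^2e^{-V}\le4Q^4\int\|\nabla f\|^2e^{-V}.$$

**Proof.** For $(\theta,\zeta)\in\mathcal D$, let $\theta(t)$ be the first component of $T_t(\theta,\zeta)$. Then
$$f(\theta)^2\le2f(\theta(1))^2+2Q^2\int_0^1\|\nabla f(\theta(t))\|^2dt .$$
Integrating over $\mathcal D$ against $\mu$ and using the bounds on the loads gives
$$\gamma\int f^2e^{-V}\le\frac\gamma2\int f^2e^{-V}+2Q^3\int\|\nabla f\|^2e^{-V}.\qquad\square$$

Next we pass to continuous time. Put $\varrho=Q^{-30}$. Let $\tilde V$ be the convolution of $V^\flat$ with a smooth probability density supported in the ball of radius $\varrho$. Then $\tilde V\ge0$, $\|\nabla\tilde V\|\le Q$, and $|\tilde V-V|\le1$ on $S$. For a standard Brownian motion $\mathsf B$, define
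$$d\Theta_t=-\mathbf 1_{\{t\ge\varrho\}}\nabla\tilde V(\Theta_t)\,dt+\sqrt2\,d\mathsf B_t,\qquad\Theta_0=\theta_0 .$$

**Lemma 3.5.** Under the conditions of Theorem 3.3, there is a coupling such that, with probability at least $1-Q^{-2}$, we have $\theta_j=\Theta_{jh}$ for all $j\le\lceil Q^6/h\rceil$ up to and including the first index with $\theta_j\notin S$.

We also use two standard facts about symmetric diffusions. The second is the spectral bound for the process killed on leaving $O$ (see Fukushima et al., 2011, Section 4.4).

**Proposition 3.6.** Consider the diffusion with generator $\Delta-\nabla\tilde V\cdot\nabla$.

1. If its density is at most $Ce^{-\tilde V}$ at some time, then this holds at all later times.
2. Let $O$ be bounded and open, and suppose $\lambda\int f^2e^{-\tilde V}\le\int\|\nabla f\|^2e^{-\tilde V}$ for all $f\in C_c^\infty(O)$. If the initial density is at most $Ce^{-\tilde V}$, then the probability of staying in $O$ for time $t$ is at most $Ce^{-\lambda t}\int_Oe^{-\tilde V}$.

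### 3.1. Proof of Theorem 3.3

*Step 1: A density bound.* The law of $\Theta_\varrho$ is $\mathcal N(\theta_0,2\varrho I)$. Since $\tilde V$ is $Q$-Lipschitz and $Qr-r^2/(4\varrho)\le Q^2\varrho\le1$ for all $r$, its density is at most $Ce^{-\tilde V}$ with $C=Q^{15P}e^{V(\theta_0)+2}$. By Proposition 3.6, this bound holds for all $t\ge\varrho$.

*Step 2: The diffusion does not climb.* By the reflection principle and a union bound, with probability at least $1-Q^{-2}$ the process moves by at most $1/Q$ on every subinterval of $[0,2Q^6]$ of length $\varrho$.

Suppose that this event holds and that $V(\Theta_t)$ reaches $V(\theta_0)+E$ by time $2Q^6$. At the last multiple of $\varrho$ before it first does so, the process lies in $S$ and has $V\ge V(\theta_0)+E-1$. This multiple is positive because $E>1$. By Step 1, the probability of all this is at most
$$2Q^{36}\cdot C\cdot(2Q)^Pe^{-V(\theta_0)-E+2}\le Q^{-2}.$$

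*Step 3: The diffusion leaves $O$.* Since $|\tilde V-V|\le1$ on $O$, Lemma 3.4 lets us take $\lambda=1/(30Q^4)$ in Proposition 3.6. The probability of staying in $O$ during $[\varrho,Q^6]$ is therefore at most
$$Q^{15P}e^{Q+2}(2Q)^P\exp\Big(-\frac{Q^6-1}{30Q^4}\Big)\le Q^{-2}.$$

Outside these three exceptional events, the process stays in $S$ and visits $\mathcal T$ by time $Q^6$. At the preceding multiple of $h$ it is within $1/Q$ of $\mathcal T\cap S$. Lemma 3.5 transfers both conclusions to the iterates. $\square$

## 4. One Wide Hidden Layer Leads to Polynomial-Time Training

Fix a hidden layer $k$ and write $n=n_k$ and $p=n_{k+1}$. Let $\tilde x_1,\dots,\tilde x_N$ be the rows of $F_{k-1}$. For neuron $j$ of layer $k$, let $w_j$ collect its incoming weights and bias, and let $a_j\in\mathbb R^p$ be its outgoing weights. Let $\theta'$ collect all other parameters.

**Property 4.1.** The points $\tilde x_i$ have mutual distances at least $1/M$, and each $W_l$ with $l\ge k+2$ has smallest singular value at least $1/M$.

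This places no condition on the wide layer, whose features may have any rank. For $L=2$ it always holds. For $\alpha>0$ it holds at almost every point, for a suitable $M$.

We now define the objective. Fix $q\in(0,1/4]$ and an even integer $\kappa$, and put
$$\rho_j=\sqrt{\beta^{-6}+\|a_j\|^2},\qquad\psi(\rho)=(\beta^{0.9}\rho)^q+(p-1)\log(\beta^3\rho).$$
The regularizer is
$$R=\sum_{j=1}^n\Big(\tfrac12\|w_j\|^2+\psi(\rho_j)\Big)+\|\theta'\|^\kappa+\sum_{i<i'}\|\tilde x_i-\tilde x_{i'}\|^{-\kappa}+\sum_{l\ge k+2}\operatorname{tr}\big[(W_l^TW_l)^{-\kappa/2}\big].$$

Let $\tilde\Phi$ be the loss obtained by rounding the corner of $\sigma$ in the hidden layers above $k$. In those layers, $\sigma(x)$ is replaced by its average over $[x-B^{-10},x+B^{-10}]$. If $k=L-1$, then $\tilde\Phi=\Phi$. The objective is
$$U=\tilde\Phi+R/\beta .\tag{3}$$
Wherever $R$ is finite, $U\to\Phi$ as $\beta\to\infty$.

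**Theorem 4.2.** Let Assumption 2.1 hold, let $n_{k+1}\ge\dots\ge n_L$, and let $\alpha\ge1/M$ if $k\le L-2$. Suppose that one of the following holds:

1. $n_k\ge(2+4q)N$;
2. $n_k\ge N+1$ and $n_{k+1}=1$.

Then, for a suitable constant $\kappa$, the objective (3) trains the network in polynomial time from every $\theta_0$ with Property 4.1.

The conclusion concerns the true loss $\Phi$ of the unrounded network.

Each part of $R$ has one purpose. The last three terms keep the rest of the network from degenerating. The concave power in $\psi$ confines the outgoing weights while still allowing a neuron to be freed at linear width, whatever $p$ is. The logarithm cancels the volume factor $\|a_j\|^{p-1}$, so that switching a neuron off is as easy as in dimension one.

For fixed upper layers, write $\tilde\Phi=\ell(Z)$, where $Z=F_kW_{k+1}+\mathbf 1_Nb_{k+1}^T$.

**Lemma 4.3.** Let the conditions of Theorem 4.2 hold with $\kappa$ large enough. At every point with $R\le\beta^2$ and $\min(\Phi,\tilde\Phi)\le2M$:

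1. $\|[F_{k-1},\mathbf 1_N]\|\le B$, and Lemma 2.3 applies to the $\tilde x_i$ with $A^7=B$;
2. $|\tilde\Phi-\Phi|\le1/B$;
3. on the unit ball around $Z$, $\nabla\ell$ has norm at most $B$ and is $B^{11}$-Lipschitz;
4. if $\tilde\Phi\ge\epsilon/2$, then $\|\nabla\ell(Z)\|\ge1/B$.

**Proof.** Put $K=\beta^{2/\kappa}$. It bounds $M$, $\|\theta'\|$, the inverse distances between the $\tilde x_i$, and the inverse singular values of $W_{k+2},\dots,W_L$. Hence $\|F_{k-1}\|\le K^{O(L)}$.

The rounded activation is within $B^{-10}$ of $\sigma$. Its derivative lies in $[\alpha,1]$ and is $B^{10}$-Lipschitz. So the rounded map from $Z$ to the output is $K^{O(L)}$-Lipschitz, has a $K^{O(L)}B^{10}$-Lipschitz Jacobian, and is within $K^{O(L)}B^{-10}$ of the unrounded map. Together with $\|\nabla\varphi\|^2\le2\varphi$ and the smoothness of $\varphi$, this gives statements 1–3 as soon as $K^{O(L)}\le B$.

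For statement 4, row $i$ of $\nabla\ell$ is obtained from row $i$ of $\nabla\varphi$ by applying $D_{k+1}W_{k+2}\cdots D_{L-1}W_L$. Each $D_l$ is diagonal with entries in $[\alpha,1]$, and the product is empty if $k=L-1$. Since the widths do not increase, each factor shrinks norms by a factor of at most $K$. Finally, $\|\nabla\varphi\|\ge1/M$. $\square$

### 4.1. Proof of Theorem 4.2

*Reduction to Theorem 3.3.* Take $V=\beta U$, $E=\sqrt\beta$ and $\mathcal T=\{\tilde\Phi\le\epsilon/2\}$. Property 4.1 gives $R(\theta_0)\le\sqrt\beta$, so Lemma 4.3 applies at $\theta_0$. On $S$ we then have $\tilde\Phi\le\tilde\Phi(\theta_0)+2/\sqrt\beta\le2M$ and $R\le\beta^2$. The lemma thus applies on all of $S$, and $\Phi\le\Phi(\theta_0)+\epsilon$ there.

On $\{V\le V(\theta_0)+E+2\}$, the norm of $\theta$ and all inverse quantities in $R$ are $\beta^{O(1)}$. So are the gradient estimates and the local Lipschitz constants of $V$ and of the pre-activations. The same holds for the local Lipschitz constant of $\nabla V$, away from the zeros of the pre-activations in layers $1,\dots,k$. Each pre-activation is a bias plus a function of other parameters. Hence Assumption 3.2 holds with $Q=\beta^c$ for any sufficiently large constant $c$.

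For such $c$, a point of $S$ within $1/Q$ of $\mathcal T\cap S$ has $\Phi\le\epsilon$. It remains to show that $O$ is $Q$-drained.

Put $r_1=\beta^{-0.8}$. We distinguish four cases, and one of the guesses selects the case. In each case we find a route with speed $\beta^{O(1)}$, success probability at least $\beta^{-3}$, loads $O(1)$, and final load $\exp(-\beta^{\Omega(1)})$. This proves the theorem.

**Case 1: $\|a_i\|\ge r_1$ for all $i$.** We move $W_{k+1}$ along the kernel of $F_k$, in a direction in which $R$ is strictly concave.

Let $\omega(\rho)=\psi'(\rho)/\rho$. Direct computation gives
$$\rho^2\omega\ge q(\beta^{0.9}\rho)^q,\qquad\psi''\le-(1-q)\omega,\qquad-2\le\frac{d\log\omega}{d\log\rho}\le0 .$$
If $a_i$ moves with constant velocity $v_i$, then the second derivative of $\psi(\rho_i)$ is at most
$$\omega(\rho_i)\Big(\|v_i\|^2-(2-q)\frac{\langle a_i,v_i\rangle^2}{\rho_i^2}\Big).\tag{4}$$

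To make the route injective, we freeze the weights $\omega(\rho_i)$ on a grid. Guess a uniformly shifted grid of mesh $q/100$ on the real line. With probability at least $1/2$, every $\log\rho_i$ is at distance at least $q/(400n)$ from the grid, and we require this. Let $\log\bar\rho_i$ be the grid point below $\log\rho_i$, and let $D=\operatorname{diag}\big(\omega(\bar\rho_i)^{-1/2}\big)$.

Let $\Pi$ be the orthogonal projector onto $\ker(F_kD)$, and let $j$ be the first index maximizing $\Pi_{jj}$. Since $\operatorname{tr}\Pi\ge n-N$, the unit vector $y=\Pi e_j/\sqrt{\Pi_{jj}}$ satisfies
$$F_kDy=0,\qquad y_j^2=\Pi_{jj}\ge1-N/n .$$
Guess a sign, and let $s$ run from $0$ to $\pm\beta^{0.01q}$ in
$$W_{k+1}(s)=\big(I+s\,\bar\rho_j^{-1}Dy\,e_j^T\big)W_{k+1}.\tag{5}$$
The output does not change. Row $i$ has constant velocity $v_i=y_iD_{ii}\,a_j/\bar\rho_j$, where $a_j$ denotes the initial value.

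We have $D_{ii}=O(\beta^{-0.05q})\rho_i$, so each $\rho_i$ changes by a relative amount $O(\beta^{-0.04q})$. In particular, no $\log\rho_i$ crosses the grid. For fixed grid cells and fixed lower layers, (5) is a linear map of $W_{k+1}$ with determinant $(1+sy_jD_{jj}/\bar\rho_j)^p\ge1/2$. So the route is injective and shrinks volume by a factor of at most $2$.

Let $\vartheta=\|a_j\|^2/\bar\rho_j^2$, which is at least $1/2$. Along the route,
$$e^{-q/50}\vartheta y_i^2\le\omega(\rho_i)\|v_i\|^2\le\vartheta y_i^2,\qquad\|a_i\|^2/\rho_i^2\ge1-\beta^{-4}.$$
By (4), row $i$ contributes at most $\vartheta y_i^2$ to $d^2V/ds^2$. If it is parallel to its velocity, it contributes at most $-(1-1.1q)\vartheta y_i^2$.

Row $j$ is always parallel to its velocity. If $n\ge(2+4q)N$, then $y_j^2\ge\frac{1+4q}{2+4q}$, and so
$$\frac{d^2V}{ds^2}\le\vartheta\big(1-(2-1.1q)y_j^2\big)\le-0.3q .$$
If $p=1$, then all rows are parallel to their velocities, and the bound $-0.3q$ holds as soon as $n\ge N+1$.

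For one of the two signs the initial slope is non-positive. Then $V$ never rises, and it drops by at least $0.15q\beta^{0.02q}$. Now (2) gives the required loads.

**Case 2: For some $j$, $\|a_j\|<r_1$ and $\|w_j\|_\infty>\beta^{0.25}$.** Guess $j$, a largest coordinate of $w_j$ and its sign. Translate this coordinate toward zero by $t\in[0,1]$. Then $R$ drops by at least $t(\beta^{0.25}-1)$, while $\beta\ell$ rises by at most $t\beta B^2r_1=t\beta^{0.202}$. So $V$ never rises and drops by at least $\beta^{0.2}$. Again (2) applies.

**Setup for the remaining cases.** Outside a null set, we may now assume that some $j$ has $0<r_0:=\|a_j\|<r_1$ and $\|w_j\|_\infty\le\beta^{0.25}$. Guess $j$, and use polar coordinates $a_j=r\hat a$. Put
$$H^\circ=H-(p-1)\log(\beta^3\rho_j).$$
With respect to $dr\,d\hat a$ and Lebesgue measure in the other variables, $\mu$ has density proportional to
$$e^{-H^\circ}\Big(\frac{r^2}{r^2+\beta^{-6}}\Big)^{(p-1)/2}.$$
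The second factor is non-decreasing in $r$, and it lies in $[1/2,1]$ for $r\ge\beta^{-2}$. Consider an injective route that preserves this reference measure and keeps $r\ge\min(r_0,\beta^{-2})$. If it raises $H^\circ$ by at most $\Delta$, then
$$\Gamma_t\le2e^{\Delta}.\tag{6}$$

Let $\phi$ be column $j$ of $F_k$, so that $\|\phi\|\le\beta^{0.252}$. Let $\bar Z=Z-\phi a_j^T$ and $G=\nabla\ell(\bar Z)$. Let $\bar H$ be the initial value of $\beta\ell(\bar Z)+R-\psi(\rho_j)+\|u\|^2/2$. Define the concave function
$$e(r)=\beta r\,\phi^TG\hat a+(\beta^{0.9}r)^q,\qquad e(0)=0 .$$
If only $r$ varies, then
$$|H^\circ-\bar H-e(r)|\le2\qquad\text{for }0<r\le2r_1.\tag{7}$$
Indeed, the Taylor remainder of $\beta\ell$ is at most $2\beta B^{11}r_1^2\|\phi\|^2\le1$, and replacing $\rho_j$ by $r$ changes the power term by at most $1$.

**Case 3: $e'(r_0)<0$.** Increase $r$ by $r_1$. By concavity $e$ decreases throughout, and the bound on $e''$ over $(0,2r_1]$ shows that it drops by at least $q(1-q)\beta^{0.1q}/8$. The loads follow from (6) and (7).

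**Case 4: $e'(r_0)\ge0$.** Now $e$ increases on $[0,r_0]$. So $e(r_0)\ge0$, and initially $H^\circ\ge\bar H+e(r_0)-2$. We switch the neuron off, relocate it, and switch it on again:

1. Translate $r$ by a guessed amount, uniform in $[-1,1]$. We require that $r$ ends in $[\beta^{-2},2\beta^{-2}]$, which has probability $\beta^{-2}/2$.
2. Move $(w_j,u)$ along $(w_j\cos t+u\sin t,\ u\cos t-w_j\sin t)$ for $0\le t\le\pi/2$. This preserves $\|w_j\|^2+\|u\|^2$ and replaces $w_j$ by the Gaussian vector $u$. Call the new feature column $\phi'$.
3. Guess a Haar-distributed rotation $\exp(\Xi)\in SO(p)$, with $\Xi$ skew-symmetric of operator norm at most $\pi$. Move $\hat a$ along $\exp(t\Xi)\hat a$ to a uniformly distributed direction $\hat a'$.
4. Increase $r$ by $B^{-20}$.

Each stage is injective and preserves the reference measure. If $p=1$, we replace stage 3 as follows: with probability $1/2$, translate $a_j$ through the origin by $3\beta^{-2}$. In this case the polar factor equals $1$ and the map is at most two-to-one, so (6) holds with an extra factor $2$.

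By Lemma 4.3, $\|G\|\ge1/B-B^{11}r_1\|\phi\|\ge1/(2B)$. Apply Lemma 2.3 to the largest column of $G$. With probability at least $1/B$,
$$\|u\|\le B,\qquad\|\phi'\|\le B^2,\qquad\|G^T\phi'\|\ge B^{-3}.$$
A coordinate of a uniform unit vector in $\mathbb R^p$ is symmetric, bounded by $1$, and has second moment $1/p$. It is therefore at most $-(2p)^{-1/2}$ with probability at least $1/(4p)$. With this conditional probability,
$$\phi'^TG\hat a'\le-B^{-4}.$$
We require all these events. Together with the other guesses, they have probability at least $\beta^{-3}$.

It remains to bound $H^\circ$. During stages 1–3, whenever $r\le2\beta^{-2}$, both $|\beta\ell-\beta\ell(\bar Z)|$ and the power term of neuron $j$ are at most $1$. Whenever $r\le r_0$ in stage 1, (7) applies and $e(r)\le e(r_0)$. Thus $H^\circ\le\bar H+e(r_0)+2$ during stages 1–3.

In stage 4 we have $r\le B^{-19}$, so
$$\ell\le\ell(\bar Z)-rB^{-4}+\tfrac12B^{15}r^2\le\ell(\bar Z)-\tfrac12rB^{-4}.$$
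Also $(\beta^{0.9}\rho_j)^q\le2+\beta^{0.9}r$. Hence
$$H^\circ\le\bar H+2-r\big(\tfrac12\beta^{0.996}-\beta^{0.9}\big).$$
So $H^\circ$ never exceeds its initial value by more than $4$, and it ends at least $\beta^{0.97}$ below that value. The loads follow from (6). $\square$

## 5. Extension to ReLU Networks with Degenerate Starting Points

The regularizer of Section 4 prevents the lower layers from merging samples. We now show that noisy gradient descent can also undo such a collapse if all hidden layers are wide. The regularizer is then a sum over single parameters and does not depend on the data.

Call the weights and biases of layers $2,\dots,L$ the *upper parameters*. For $\tau>0$, put $\chi(x)=x+4\log(1+x/\tau^2)$ and
$$U=\Phi+\frac R\beta,\qquad R=\tfrac12\|W_1\|^2+\tfrac12\|b_1\|^2+\sum_{a\text{ upper}}\chi(|a|).\tag{8}$$

**Theorem 5.1.** Let Assumption 2.1 hold, let $0\le\alpha<1$, and suppose that $n_l>Nn_{l+1}$ for all $l\in[1,L-1]$. Then, with $\tau=\beta^{-c_0}$ for a suitable constant $c_0$, the objective (8) trains the network in polynomial time from every $\theta_0$.

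These widths are much larger than before. They still do not depend on the accuracy, the starting point or the geometry of the data.

### 5.1. Proof of Theorem 5.1

The reduction of Section 4.1 applies with $\tilde\Phi=\Phi$. The functions $z$ are now all hidden pre-activations and all upper parameters. So we only have to drain $O$.

The set $S$ lies in the ball of radius $\beta^2$. On the ball of radius $10\beta^2$, which contains all routes below, $\beta\Phi$ and $F_L$ are $\Lambda$-Lipschitz. Here $\Lambda\ge\beta^3$ is a constant power of $\beta$ that does not depend on $\tau$. Set $\tau=\Lambda^{-3}$, and call a parameter *negligible* if its modulus is at most $\tau$.

In each of three cases we find a route with success probability at least $\Lambda^{-7}$, loads $\beta^{O(1)}$, and final load $O(\Lambda^{-8})$. All three routes preserve volume, so we use (2) with $K=1$.

**Case 1: Some non-negligible upper parameter can be moved straight to zero while $\beta\Phi$ rises by at most $1$.** Guess the parameter and a translation, uniform in $[-\beta^2,\beta^2]$. Require that the parameter keeps its sign and ends with modulus at most $\tau^2$. This has probability at least $\tau^2/(2\beta^2P)$. The loads are at most $e$, and the final load is at most $e(2\tau)^4$.

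If Case 1 fails, then every non-negligible upper parameter has modulus greater than $1/\Lambda$.

**Case 2: Case 1 fails, and a column $a$ of some $W_{l+1}$, $l\ge1$, has more than $N$ non-negligible entries.** Guess the column, and let $J$ index its first $N+1$ non-negligible entries. Choose a unit vector $y\in\ker F_l$ supported on $J$, as a Borel function of $(F_l,J)$.

Along $a+sy$ the output is constant, and $R$ is concave until an entry in $J$ vanishes. Take a direction in which the initial slope of $R$ is non-positive. Since $\chi$ is strictly increasing, some entry moves toward zero. Let $s^*$ be the first value at which an entry in $J$ has modulus $2\tau$. The segment up to $s^*$ stays in $S$, so $\tau\le|s^*|\le2\beta^2$.

Guess the end value of $s$ uniformly in $[-2\beta^2,2\beta^2]$. Require that it lies between $0$ and $s^*$, within $\tau$ of $s^*$. Including the choice of column, this has probability at least $\tau/(4\beta^2P)$. The set $J$ does not change along the route. For fixed lower layers, the route is therefore an injective piecewise translation.

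The function $R$ never rises. One entry falls in modulus from $x_0>1/\Lambda$ to $x_1\le3\tau$. Its term ends below its tangent line by
$$4\log\frac{\tau^2+x_0}{\tau^2+x_1}-4\,\frac{x_0-x_1}{\tau^2+x_0}\ge4\log\frac1{4e\tau\Lambda}.$$
All other terms end on or below their tangent lines. So the final load is at most $(4e\tau\Lambda)^4=O(\Lambda^{-8})$.

**Case 3: Both cases fail.** Since $n_l>Nn_{l+1}$, each hidden layer $l$ has a neuron $j_l$ whose outgoing weights are all negligible. For $l\ge2$, its incoming weights and bias are negligible too. Indeed, moving one of them to zero changes $\beta\Phi$ by at most $2\Lambda\sqrt P\tau\le1$, as one sees by comparing with the network in which the outgoing weights are exactly zero.

Guess $j_1,\dots,j_{L-1}$, an output neuron $o$ and a sign. The route has three stages:

1. Rotate the incoming weights and bias of $j_1$ into $u$, as in Section 4.1.
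2. Add $1$ to each weight $j_{l-1}\to j_l$, for $2\le l\le L-1$.
3. Add $\pm t$ to the weight $j_{L-1}\to o$, with $t$ running from $0$ to $B^{-6}$.

Let $\bar\theta$ be obtained from $\theta$ by setting the negligible parameters listed above to zero, and let $\bar F=F_L(\bar\theta)$. The routes from $\theta$ and from $\bar\theta$ stay within distance $\sqrt P\tau$, so their values of $\beta\Phi$ differ by at most $1$. Moreover, $\|\nabla\varphi(\bar F)\|\ge1/(2M)$.

On the route from $\bar\theta$, the output equals $\bar F$ during stages 1 and 2. In stage 3 it equals $\bar F\pm t\phi e_o^T$. Because $\sigma_\alpha\circ\sigma_{\alpha'}=\sigma_{\alpha\alpha'}$, we have $\phi_i=\sigma_{\alpha^{L-1}}\big(u^T(x_i,1)\big)$.

Require that $o$ indexes the largest column $v$ of $\nabla\varphi(\bar F)$. By Lemma 2.3, with probability at least $1/B$ we have $\|u\|\le B$, $\|\phi\|\le B^2$ and $|\langle v,\phi\rangle|\ge B^{-2}$. For the correct sign,
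$$\varphi(\bar F\pm t\phi e_o^T)\le\varphi(\bar F)-tB^{-2}+\tfrac12t^2B^4\le\varphi(\bar F)-\tfrac12tB^{-2}.$$

By subadditivity of $\chi$, the quantity $R+\|u\|^2/2$ rises by at most $(L-1)\chi(1)=O(\log\beta)$. So the loads are $\beta^{O(1)}$, and the final load is at most $\exp(-\beta^{0.9})$. The success probability is at least $B^{-2}$. $\square$

## 6. Width and Noise Are Both Needed

For one hidden layer, the width $N+1$ cannot be lowered by more than three, for any algorithm. The regularizer alone also does not suffice.

**Proposition 6.1.** Let $L=2$, $d=m=1$ and $N\ge3$. Take inputs $x_i=i$, labels $(-1)^i$ and the square loss.

1. If $n_1<N-2$, then $\Phi\ge1/2$ everywhere.
2. At any width, the iteration (1) on (3) without the noise term, started at $\theta_0=0$, has $\Phi\ge1/2$ forever.

**Proof.** If $\Phi<1/2$, then the outputs alternate in sign, so the network function has at least $N-1$ affine pieces. With $n_1$ neurons it has at most $n_1+1$. For the second statement, the gradient in $(W_1,b_1,W_2)$ vanishes when these parameters are zero. The network therefore remains a constant function. $\square$

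## 7. Related Work

The closest work is Nguyen (2019), whose moves we make quantitative. Nguyen (2021a) lowered the width for connectivity to $N+1$. Venturi et al. (2019) and Safran & Shamir (2016) construct descent paths in related settings. None of these results bounds the running time of an algorithm.

Convergence of gradient descent is known near a random initialization when the width is a large polynomial in $N$ and in the conditioning of the data (Du et al., 2019; Allen-Zhu et al., 2019). Nguyen & Mondelli (2020) and Nguyen (2021b) treat a single layer of width $N$. They start from points where this layer already has rank $N$ and the weights satisfy scale conditions. For standard initializations they need at least quadratic width. Their rates are much better than ours, and they use neither noise nor regularization.

General bounds for Langevin dynamics depend on a spectral gap that can be exponentially small (Raginsky et al., 2017). Kumar et al. (2025) treat regularized two-layer networks in terms of a Poincaré constant whose size is left open. Fornasier et al. (2025) rely on a Polyak–Łojasiewicz condition, which for wide networks holds near a random initialization. Tsipory et al. (2026) allow the parameters to leave this neighborhood. They control the smallest eigenvalue of the tangent kernel along the continuous-time dynamics by a change of measure. Our argument needs no lower bound on that eigenvalue at any time.

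Bounding hitting times rather than mixing times is the approach of Zhang et al. (2017). They certify a restricted Cheeger constant with a vector field and reach approximate local minima. Theorem 3.3 replaces the vector field by long randomized paths, which can cross plateaus.

Three other ingredients have known origins. Descending by activating an unused neuron is the idea behind convex neural networks (Bengio et al., 2005) and the work of Haeffele & Vidal (2015). Concave penalties on entries and on rows come from sparse recovery (Cotter et al., 2005; Candès et al., 2008). Comparing the iteration with a diffusion through Girsanov's theorem follows Dalalyan (2017).

**Conclusion.** At essentially the widths that guarantee descent paths, a noisy gradient method with a vanishing regularizer finds its way down in polynomial time. The geometric reason is that these paths can be chosen, for all starting points at once, without crowding.

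**Open problem.** *Does Theorem 5.1 hold, for some data-independent regularizer, when all hidden layers have width $CN$ with $C$ independent of the depth? Can the running time be made polynomial in the depth as well?*

## A. Proof of Lemma 2.3

Choose $i$ with $|v_i|$ maximal, and put $t_{i'}=w^T\tilde x_{i'}$ and $\delta=A^{-4}$. The event $|t_i|\le2$ has probability at least $1/A$. For each $i'\ne i$, the event $|t_{i'}-t_i|<2\delta$ has probability at most $2\delta A$. So with probability at least $1/(2A)$, the first event occurs and none of the others does. Fix such a $w$.

The function $g(b)=\sum_{i'}v_{i'}\sigma_\alpha(t_{i'}+b)$ is affine on each of the two intervals of length $2\delta$ adjacent to $-t_i$. The two slopes differ by $(1-\alpha)|v_i|$, so one of them has modulus at least half of that. On a subset of length at least $\delta$ of the corresponding interval,
$$|g|\ge(1-\alpha)|v_i|\,\delta/4\ge A^{-7}\|v\| .$$

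This subset lies in $[-3,3]$, where the Gaussian density exceeds $1/250$. The total probability is at least $A^{-5}/500\ge2A^{-7}$. Finally, $\Pr[\|u\|>A^7]\le A^{-13}$ by Markov's inequality. $\square$

## B. Proof of Lemma 3.5

Let $\bar g(\theta)$ be the mean of the estimate of $\nabla V$ at $\theta$. All discrete chains below are stopped at their first iterate outside $S$.

*Removing the minibatch noise.* After centering, one step has law $\mathbb E_e\,\mathcal N(e,2hI)$, where $\mathbb Ee=0$ and $\|e\|\le2hQ$. Let $e'$ be an independent copy of $e$. The $\chi^2$-divergence of this law from $\mathcal N(0,2hI)$ is
$$\mathbb E\exp\big(\langle e,e'\rangle/(2h)\big)-1\le4h^2Q^4,$$
where we used $\exp(x)\le1+x+x^2$ for $|x|\le1$. By the chain rule, the relative entropy of the iterates with respect to those driven by $\bar g$ is $O(Q^{10}h)$.

*Comparison with the diffusion.* Write $\underline t=h\lfloor t/h\rfloor$. Let $Y$ be the process with noise $\sqrt2\,d\mathsf B_t$ whose drift is $-\bar g(Y_{\underline t})$ if $Y_{\underline t}\in S$, and is given by the same formula as that of $\Theta$ otherwise. Until it is stopped, $(Y_{jh})_j$ is the chain driven by $\bar g$.

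Both drifts are bounded by $Q$. By Girsanov's theorem, the relative entropy of $\Theta$ with respect to $Y$ on $[0,2Q^6]$ is at most
$$2Q^2\varrho+\frac14\int_{2\varrho}^{2Q^6}\mathbb E\Big[\mathbf 1_{\{\Theta_{\underline t}\in S\}}\big\|\nabla\tilde V(\Theta_t)-\bar g(\Theta_{\underline t})\big\|^2\Big]dt .$$
The norm in the integrand is at most $2Q$. By Assumption 3.2, it is at most $2Q\varrho$ unless one of two events occurs.

The first event is $\|\Theta_t-\Theta_{\underline t}\|>\varrho$. Since $h\le\varrho^3$, its probability is at most $(Qh+\sqrt{2Ph})/\varrho\le2Q\sqrt\varrho$.

The second event is that $|z(\Theta_{\underline t})|\le2Q\varrho$ for some $z$. Condition on $\Theta_{\underline t-\varrho}$. By Girsanov's theorem and Pinsker's inequality, the law of $\Theta_{\underline t}$ is within total variation distance $Q\sqrt\varrho$ of a Gaussian with covariance $2\varrho I$. Under this Gaussian, condition on all coordinates except the distinguished coordinate of $z$. This shows that $|z|\le2Q\varrho$ has probability at most $2Q\sqrt\varrho$. So the second event has probability at most $3Q^2\sqrt\varrho$.

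The relative entropy is therefore $O(Q^{10}\sqrt\varrho)=O(Q^{-5})$. Applying Pinsker's inequality to both comparisons bounds the total variation distance between the stopped sequences by $O(Q^{-5/2})\le Q^{-2}$. This gives the coupling. $\square$
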